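# The divergence threshold of SGD and how the Frobenius norm of Hessian sets it: A nonlinear stability analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability tells us when stochastic gradient descent (SGD) leaves a minimum, but not whether training survives the departure. We answer the second question for two-layer networks trained by plain online SGD on Gaussian inputs of dimension $d$, with batch size $B$ and learning rate $\eta$. Near a minimum whose Hessian $H$ is dominated by the input layer, such as any balanced minimum, SGD diverges at the scale $\eta\asymp\sqrt B/\|H\|_F$. For linear networks the threshold is *exactly* $2\sqrt B/\|H\|_F$, in the limit of large $d$ and then large $B$. For leaky ReLU networks we locate it up to factors that depend only on the slope of the activation. Linear stability is already lost at $2B/\operatorname{Tr}H$, so it underestimates the usable learning rate by a factor of order $\sqrt{d/B}$. Between the two thresholds, single runs of SGD escape exponentially fast, far beyond the range of linearization, and yet stay bounded. For linear networks with small labels, they then reach zero loss at minima with $\operatorname{Tr}H\le(2+\epsilon)B/\eta$. The key is a weighted parameter norm that tracks $\|H\|_F$ and is a Lyapunov function of SGD below the threshold.

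## 1 Introduction

An over-parameterized model has many global minima, and the optimizer decides which one is found. SGD with a large learning rate tends to find flat ones [16]. The standard explanation is dynamical stability [2]: sharp minima repel SGD, so it must settle elsewhere. This explanation needs a second half. An escape selects a flatter minimum only if it does not end in divergence.

Wu, Wang and Su [1] showed that SGD noise aligns with the local curvature. They deduced that a linearly stable minimum satisfies $\|H\|_F\lesssim\sqrt B/\eta$. Their experiments showed two things that linearization cannot explain. The bound holds along whole trajectories, and the escape from a sharp minimum stays exponentially fast far from the minimum. They left the nonlocal escape, and the role of stability away from minima, as open problems.

Later work found a stronger necessary condition for linear stability, $\operatorname{Tr}H\le 2B/\eta$ [3, 4, 5]. In high dimension the two conditions differ by a large factor. The Frobenius norm therefore appeared to be a loose proxy for the trace.

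We show that it governs a different transition. *The trace decides whether SGD leaves a minimum, and the Frobenius norm decides whether it survives.* For the linear networks studied here:

| Event | Learning rate |
|---|---|
| SGD loses linear stability [3, 4, 5] | $2B/\operatorname{Tr}H$ |
| **SGD diverges (this paper)** | $2\sqrt B/\lVert H\rVert_F$ |
| Gradient descent (GD) loses linear stability | $2/\lambda_1(H)$ |

**Setup.** Let $f(x;\theta)=a^T\sigma(Wx)$, where $\theta=(a,W)\in\mathbb R^m\times\mathbb R^{m\times d}$ and $\sigma(z)=\max(z,\kappa z)$ with $\kappa\in[0,1]$. The case $\kappa=1$ is the linear network and $\kappa=0$ is ReLU. Put $\bar\kappa=(1+\kappa)/2$ and $\sigma'(0)=\bar\kappa$. The inputs are $x\sim\mathcal N(0,I_d)$ and the labels are $y=f(x;\theta^*)$. The residual is $r=f-y$, the loss is $L=\frac12\mathbb E r^2$, and $Y^2=\mathbb Ey^2$. Online SGD is
$$\theta_{t+1}=\theta_t-\eta\,\hat{\mathbb E}[r\nabla f],$$
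where $\hat{\mathbb E}$ averages over $B\le d$ fresh samples. The Fisher matrix is $G=\mathbb E[\nabla f\nabla f^T]$. At a global minimum we identify it with the Hessian $H$, as in [1].

**Notations.** Let $q=\sqrt{d/B}$. For matrices, $\|\cdot\|$ is the spectral norm. A prime on a state variable denotes its value after one step, and $\Delta$ denotes the increment. The letter $C$ denotes a large constant, which is absolute unless stated otherwise.

**The main contributions** are as follows.

- We identify the divergence threshold (Theorem 3.1). It has the sharp constant $2$ for linear networks and size-independent constants for leaky ReLU networks. It grows as $\sqrt B$, whereas the linear stability threshold grows as $B$.
- Below the threshold, $\|G(\theta_t)\|_F\le2\sqrt B/\eta$ holds along the trajectory (Theorem 3.2). This result is non-asymptotic and covers ReLU networks of every width.
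- We prove the nonlocal exponential escape reported in [1] for these networks (Theorem 3.3). For linear networks we follow the escape to its end at a flat global minimum (Theorem 3.4).

### 1.1 Related work

**Stability of minima.** The exact mean-square threshold of linearized SGD is given in [4]. Chemnitz and Engel [6] use a Lyapunov exponent to decide which minima can attract SGD. Wang and Wu [7] extend the alignment results of [1] and study the direction of escape. These analyses of stability are local, and do not separate a recoverable escape from a fatal one.

**Catapults.** Lewkowycz et al. [8] discovered that GD can recover beyond linear stability, in the window $2<\eta\lambda_1<4$ for their solvable model. The closest argument to ours is that of Meltzer, Chen and Liu [9], who prove recovery of GD by showing that $\|\theta\|^2$ decreases. We borrow this idea. With the unweighted norm it reaches only the trace scale, and the gain of $\sqrt{d/B}$ comes from weighting the layers. Catapults of SGD are observed in [5, 10], and Gess and Heydecker [11] analyze them rigorously in the range $\eta\lambda\asymp1$. We know of no earlier result giving a recovery window that grows with the dimension, or its upper endpoint.

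**Norms and balancing.** Wu and Su [3] showed that $\|G\|_F\asymp\sqrt d\|a\|^2+\|W\|_F^2$ for ReLU networks and used this to bound generalization. For $B=1$, our Lyapunov function is this same norm. The evolution of $aa^T-WW^T$, used in Appendix D, also underlies the balancing results of [12, 13].

## 2 The weighted norm and how it tracks the Hessian

Replacing $(\theta,y)$ by $(\sqrt\eta\,\theta,\eta y)$ turns the learning rate into $1$. It multiplies $G$ by $\eta$ and $L$ by $\eta^2$. *We use these units in every formula in which $\eta$ does not appear.* Define
$$\alpha=\|a\|^2,\qquad\beta=\|W\|_F^2,\qquad\Phi=q\alpha+\beta .$$
Let $v(x)=a\circ\sigma'(Wx)$, $u=W^Ta$ and $e=u-u^*$. We will often use
$$\sigma(h)-\sigma(-h)=2\bar\kappa h,\qquad v(x)+v(-x)=2\bar\kappa a,\qquad r(x)-r(-x)=2\bar\kappa\,e^Tx.\tag{1}$$

**Lemma 2.1.** For every $\theta$,
$$\bar\kappa^2\sqrt d\,\alpha\le\|G\|_F\le\sqrt d\,\alpha+\beta,\qquad \bar\kappa^2(d\alpha+\beta)\le\operatorname{Tr}G\le d\alpha+\beta,\qquad \bar\kappa^2\|W\|^2\le\lambda_1(G)\le\alpha+\beta .$$
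In particular, $\|G\|_F\le\sqrt B\,\Phi$ and $\lambda_1(G)\le\Phi$.

*Proof.* The nonzero spectrum of $G$ is that of the kernel $\sigma(Wx)^T\sigma(W\tilde x)+v(x)^Tv(\tilde x)\,x^T\tilde x$. The upper bounds follow from $\|v\|^2\le\alpha$ and $\|\sigma(h)\|\le\|h\|$. By (1), the odd part of $\nabla f$ in $x$ is $\bar\kappa$ times the gradient of the linear network. Odd and even parts are uncorrelated, so $G\succeq\bar\kappa^2G_{\rm lin}$. The nonzero spectrum of $G_{\rm lin}$ is that of $\alpha I_d+W^TW$. ∎

One step of SGD reads
$$a'=a-b,\quad W'=W-N,\qquad b=\hat{\mathbb E}[r\sigma(Wx)],\quad N=\hat{\mathbb E}[r\,v\,x^T].$$
Let $X\in\mathbb R^{B\times d}$ hold the batch. Put $\hat R=\hat{\mathbb E}r^2$, $\hat Y=\hat{\mathbb E}y^2$, $\hat\beta=\hat{\mathbb E}\|Wx\|^2$ and
$$\Xi=\max\{\|X\|/\sqrt d,\ (\hat\beta/\beta)^{1/2}\},$$
with the second term omitted if $\beta=0$.

**Lemma 2.2.** For every batch,
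$$\Delta\alpha=-2\hat{\mathbb E}[rf]+\|b\|^2,\qquad\Delta\beta=-2\hat{\mathbb E}[rf]+\|N\|_F^2,$$
$$\|b\|^2\le\hat\beta\hat R,\qquad\|N\|_F^2\le\frac{\|X\|^2}{d}\,q^2\alpha\hat R .$$

*Proof.* Homogeneity gives $\langle a,b\rangle=\langle W,N\rangle=\hat{\mathbb E}[rf]$. The bound on $b$ is Cauchy–Schwarz. Finally, $N=B^{-1}D^TX$, where $D$ has rows $r(x_i)v(x_i)^T$ and $\|D\|_F^2\le B\alpha\hat R$. ∎

The next lemma says that the batches carrying the loss do not have unusually large gradients. It plays the role that norm uniformity plays in [1]. Let $k=1$ if $\kappa=1$, and $k=2m$ otherwise.

**Lemma 2.3.** We have $\mathbb P(\Xi>1+q^{-1}+t)\le2e^{-Bt^2/2}$. If $L>0$ and $\tilde{\mathbb P}$ has density $\hat R/\mathbb E\hat R$, then
$$\tilde{\mathbb P}\big(\Xi>1+q^{-1}+2\sqrt{(k+2)/B}+3t\big)\le4e^{-Bt^2/2}.$$

*Proof.* Both terms of $\Xi$ are $B^{-1/2}$-Lipschitz in $X$ and have mean at most $1+q^{-1}$. Gaussian concentration gives the first claim.

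For the second, by symmetry we may tilt by $r(x_1)^2$ alone. The residual is a positively homogeneous function of the projection of $x$ onto a subspace of dimension $k'\le k$. Under the tilt, this projection of $x_1$ has norm $\chi_{k'+2}$, and the rest of the batch keeps its law. Replacing the projection by an independent Gaussian restores the untilted law and moves $X$ by at most $\chi_{k'+2}+\chi_{k'}$. Now apply Gaussian concentration to these two norms. ∎

### 2.1 Why is the threshold equal to 2?

This subsection gives intuition only. Take a linear network with one neuron and zero labels, and let $d\gg B\gg1$. With $c=q\alpha$, the dynamics is approximately
$$\beta'=\beta(1+c^2),\qquad c'=c(1-\beta)^2 .$$
The noise inflates the input layer at the rate $c^2\approx\eta^2\|H\|_F^2/B$, which is the noise term in the analysis of [1]. The output layer responds by shrinking, which switches the noise off, but it can do so only while $\beta<2$. The race is decided by the identity
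$$c'+\beta'-2=(c+\beta-2)(1+c\beta).$$
Thus $\Phi=c+\beta$ decreases below $2$ and increases above $2$.

## 3 The nonlinear stability analysis

Call a minimum *input-dominated* if $a^*\ne0$ and $\|W^*\|_F^2\le d^{1/4}\|a^*\|^2$. This includes all nonzero balanced minima, for which $\|W^*\|_F=\|a^*\|$.

**Theorem 3.1.** Fix $\kappa\in(0,1]$, $m\ge1$ and $\gamma>0$. For each $d$, let $\theta^*$ be an input-dominated global minimum, and let $\theta_0$ satisfy
$$\|\theta_0-\theta^*\|=o(\|a^*\|),\qquad\|W_0^Ta_0-W^{*T}a^*\|\ge d^{-100}\|a^*\|^2 .$$
Let $\eta=\gamma\sqrt B/\|H(\theta^*)\|_F$ and $T=\lfloor d^{1/5}\rfloor$. The following hold with probability tending to $1$ as $d\to\infty$ and then $B\to\infty$.

(a) If $\gamma<2\bar\kappa^2$, then for all $t\le T$,
$$\|G(\theta_t)\|_F\le2\sqrt B/\eta,\qquad\lambda_1(G(\theta_t))\le2/\eta,\qquad\eta^2L(\theta_t)\le1 .$$

(b) If $\gamma>\gamma_\kappa$, then $\eta^2L(\theta_t)\ge e^{t/2}$ for all $t\ge T$. Here $\gamma_1=2$, and $\gamma_\kappa=200\kappa^{-3}$ for $\kappa<1$.

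For linear networks, the two parts meet at $\gamma=2$. The second condition on $\theta_0$ excludes starting points from which SGD does not move, or barely moves.

For every $\gamma>0$, Lemma 2.1 gives $\eta\operatorname{Tr}H/B\to\infty$ and $\eta\lambda_1(H)\to0$. So on both sides of the threshold, the minimum is strongly unstable for SGD and linearly stable for GD. The transition is caused by the noise, and linear stability does not detect it.

### 3.1 SGD stays bounded below the Frobenius threshold

**Theorem 3.2.** Let $\kappa\in[0,1]$, $0<\epsilon<1$ and $q\ge C/\epsilon$. For any width, any $\theta_0$ with $\Phi(\theta_0)\le2-\epsilon$, and any $T$,
$$\mathbb P\Big(\max_{t\le T}\Phi(\theta_t)>2-\epsilon/2\Big)\le C\epsilon^{-2}qY^2T+CTe^{-\epsilon^2B/C}.$$
If $B\ge Ck/\epsilon^2$, the factor $T$ in the last term can be replaced by $\epsilon^{-2}$. For $1/q\le\vartheta\le1$, the same statements hold for $\Phi_\vartheta=q\alpha/\vartheta+\beta/\vartheta^2$, with $qY^2$ replaced by $qY^2/\vartheta$.

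*Proof.* Write $\Phi$ for $\Phi_\vartheta$ and let $p=q/\vartheta$, so that $\vartheta^{-2}\le p$. We have $\hat{\mathbb E}[rf]\ge(1-\epsilon/16)\hat R-4\hat Y/\epsilon$ and $\beta+q\alpha/\vartheta\le\Phi$. Lemma 2.2 therefore gives
$$\Delta\Phi\le p\hat R\,(\Xi^2\Phi-2+\epsilon/8)+16p\hat Y/\epsilon .\tag{2}$$
Let $Z=(\Xi^2-1-\epsilon/8)_+$. Until $\Phi$ exceeds $2-\epsilon/2$, this implies
$$\Delta\Phi\le-\epsilon p\hat R/8+2p\hat RZ+16p\hat Y/\epsilon .\tag{3}$$
An exit requires one of the last two terms to sum to $\epsilon/4$. For the last term, Markov's inequality bounds the probability by $64pY^2T/\epsilon^2$. Lemma 2.3 gives $\mathbb P(Z>0)\le\pi:=Ce^{-\epsilon^2B/C}$, and a union bound proves the first claim.

If $B\ge Ck/\epsilon^2$, Lemma 2.3 also gives $\mathbb E[\hat RZ]\le\pi\mathbb E\hat R$ at every state. We may assume $\pi\le\epsilon/32$ and $pY^2T\le\epsilon^2$, since otherwise the claim is trivial. Summing (3) up to the exit and using $\Phi\ge0$ gives $\mathbb E\sum p\hat R\le C/\epsilon$. Hence $\mathbb E\sum p\hat RZ\le C\pi/\epsilon$, and Markov's inequality finishes the proof. ∎

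*Proof of Theorem 3.1(a).* By Lemma 2.1, $c=q\alpha_0$ satisfies
$$\gamma-o(1)\le c\le\gamma/\bar\kappa^2+o(1),\qquad\beta_0=O(d^{-1/4}),\qquad qY^2\le q\alpha^*\beta^*=O(d^{-1/4}).\tag{4}$$
Apply Theorem 3.2, Lemma 2.1 and $L\le\alpha\beta+Y^2\le\Phi^2/(4q)+Y^2$. ∎

For $B\ge Ck/\epsilon^2$, the time horizon is limited only by the size of the labels. If $Y=0$, it is infinite, and the proof also gives $\sum_tL(\theta_t)<\infty$ on the event of no exit.

### 3.2 The escape is exponentially fast up to its peak

**Theorem 3.3.** Fix $\kappa\in(0,1]$ and $M\ge1$, and let $C$ depend only on them. Let $e_0\neq0$, $c=q\alpha_0\le M$, $\ell=\log(3+\alpha_0/\|e_0\|^2)$ and $0<\delta\le1/C$. Assume
$$qc\ge\sqrt\ell/\delta,\qquad\beta_0\le\delta c^2/\sqrt\ell,\qquad Y^2\le\delta^2c^2\alpha_0/\ell .$$
Then, for any width and batch size, there is a stopping time $\tau$ such that with probability at least $1-C\delta$ we have $\tau\le C\ell/c^2+C\log(1/\delta)$ and
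$$\|e_\tau\|^2\ge\delta c^2\alpha_0/C,\qquad|\alpha_\tau-\alpha_0|\le C\sqrt\delta\,\alpha_0,\qquad\delta c^2/C\le\|W_\tau\|^2\le\beta_\tau\le C\sqrt\delta\,c^2 .$$

The proof is in Appendix B. Since $qc\asymp\eta\operatorname{Tr}H/B$, the first assumption says that linear stability fails by a logarithmic factor. At a balanced point, the second assumption follows from the first.

The escape is nonlocal. From a balanced point, $\|W_\tau\|^2$ exceeds $\|W_0\|_F^2$ by a factor of order $\delta qc$ or more, and $qc$ can be as large as $\sqrt{d/B}$.

It also reaches the highest possible level, up to constants. For $c\le1$, Theorem 3.2 with $\vartheta=c$ keeps $\alpha_t\le2\alpha_0$ and $\beta_t\le2c^2$ over its time horizon. For fixed $\delta$, on the events of both theorems, the peak loss is therefore of order $c^2\alpha_0$, and
$$\max_t\lambda_1(G(\theta_t))\asymp\eta\|G(\theta_0)\|_F^2/B .$$
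The escape converts Frobenius norm into a large top eigenvalue. The Frobenius threshold is the scale at which this eigenvalue reaches order $1/\eta$.

### 3.3 SGD diverges above the Frobenius threshold

Theorem 3.1(b) is proved in Appendix C. After the escape, the output layer acquires a curvature larger than $2/\eta$. The difficulty is that a single step can almost annihilate $a$, which switches off the noise. We rule out such a rescue by proving that the output layer has a positive Lyapunov exponent.

**Small batches.** The scale $1/\|H\|_F$ is also correct for each fixed $B\ge1$, with constants that may depend on $(m,B,\kappa)$. By Lemma 2.3, $\mathbb E[\hat R\Xi^2]\le A\,\mathbb E\hat R$ with $A=C(1+k/B)$. Then (2) with $\epsilon=1$ gives $\mathbb E\Delta\Phi\le16qY^2$ while $\Phi\le1/A$. Hence
$$\mathbb P\Big(\max_{t\le T}\Phi_t>1/A\Big)\le A(\Phi_0+16qY^2T).$$
Divergence for large $\gamma$ is proved at the end of Appendix C.

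### 3.4 The escape ends at a flat minimum

**Theorem 3.4.** Let $\kappa=1$, $0<\epsilon<1$, $q\ge C/\epsilon$, $B\ge C\epsilon^{-2}\log d$ and $0<Y\le d^{-4}$. For any width, let $\theta_0\ne0$ satisfy $L(\theta_0)>0$ and $\Phi(\theta_0)\le2-\epsilon$. With probability at least $1-C/(\epsilon d)$,
$$\sup_t\Phi(\theta_t)<2,\qquad L(\theta_t)\to0,\qquad\limsup_t\eta\operatorname{Tr}G(\theta_t)\le(2+\epsilon)B .$$

The proof is in Appendix D. The initial trace can be close to $2\sqrt{Bd}/\eta$. One run at a constant learning rate therefore reduces it by a factor close to $\sqrt{d/B}$, or more. The assumption on $Y$ holds when the initial weights are large compared with the labels.

## 4 Conclusion

For the networks studied here, the Frobenius norm of the Hessian sets the learning rate at which SGD diverges. Selection of flat minima takes place in the wide window between the trace threshold and the Frobenius threshold.

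The results have limits. They concern two layers, fresh isotropic Gaussian data, and Hessians dominated by the input layer. The divergence proof takes $d\to\infty$ at fixed width and batch size, and it needs $\kappa>0$. With nonzero labels, return to zero loss is proved only for linear networks with small labels and $B\gtrsim\log d$. Does the same threshold hold for deep networks and finite datasets? What is the sharp constant for ReLU?

## A Two small-ball estimates

**Lemma A.1.** We have $L\ge\|e\|^2/8$ and $\|u^*\|\le2Y$. Moreover, $\hat R\ge\|e\|^2/160$ with probability at least $\max\{1/5,\,1-e^{-B/20}\}$.

*Proof.* The first two claims follow by taking odd parts, using (1). Also by (1), one of $|r(x)|$ and $|r(-x)|$ is at least $|e^Tx|/2$. Hence
$$\mathbb P(|r|\ge\|e\|/4)\ge\tfrac12\mathbb P(|e^Tx|\ge\|e\|/2)\ge0.3 .$$
By Markov's and Hoeffding's inequalities, at least a tenth of the batch has this property with the stated probability. ∎

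**Lemma A.2.** Let $\rho\sim\chi_n$, and let $p(\rho)=\sum_{j\le D}p_j\rho^j$ be a nonzero polynomial with coefficients in a normed space. Then $Z=\log^+(\max_j\|p_j\|/\|p(\rho)\|)$ satisfies $\mathbb EZ^2\le C_D\log^2(n+1)$.

*Proof.* Applying a functional that norms the largest coefficient, we may assume that $p=p_{\rm top}\prod_i(\rho-z_i)$ is scalar. Then $\max_j|p_j|\le2^D|p_{\rm top}|\prod_i\max(1,|z_i|)$. The density of $\rho$ is at most $C$, and that of $\log\rho$ is at most $C\sqrt n$. So for $t\le1/2$,
$$\mathbb P\big(|\rho-z_i|\le t\max(1,|z_i|)\big)\le C\sqrt n\,t .$$
Thus $\mathbb P(Z>D\log(2/t))\le CD\sqrt n\,t$, and integration gives the claim. ∎

## B Proof of Theorem 3.3

Let $s=\kappa^2c^2/192$, $S_t=\sum_{j<t}\hat R_j$ and $Q_t=\|e_0\|^2+sS_t$. Let $\tau$ be the first time with $Q_t\ge s\delta\alpha_0$. Put
$$\chi_t=\frac{\hat{\mathbb E}(e_t^Tx)^2}{\|e_t\|^2},\qquad w_t=\frac{\chi_t}{q^2}+\frac{\beta_t^2+\hat\beta_t^2}{c^2}+\frac{\hat Y_t}{\alpha_0}.$$
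Let $\bar\tau$ be the first $t$ such that $\sum_{j\le t}w_j>\delta$, or $X_tX_t^T/d$ has an eigenvalue outside $[1/2,2]$.

**Step 1: bounds before stopping.** For $t<\bar\tau$ we have $\hat\beta_t\le c\sqrt\delta$ and $\sum_{j\le t}\hat Y_j\le\delta\alpha_0$. For $t<\tau$ we have $S_t\le\delta\alpha_0$. In addition, $\hat R\le2\alpha\hat\beta+2\hat Y$ and $2|\hat{\mathbb E}[rf]|\le3\hat R+\hat Y$. The first assumption gives $\alpha_0\le\delta c^2/\sqrt\ell$. Induction with Lemma 2.2 now shows, for $t\le\tau\wedge\bar\tau$,
$$S_t\le C\sqrt\delta\,\alpha_0,\qquad|\alpha_t-\alpha_0|\le4S_t+\delta\alpha_0\le\alpha_0/2,\qquad\beta_t\le\frac{2\delta c^2}{\sqrt\ell}+\frac{5c^2S_t}{\alpha_0}.\tag{5}$$

**Step 2: growth of the residual.** Let $t<\tau\wedge\bar\tau$. Then $\|b\|\le\kappa\sqrt\alpha/2$, so $\phi(x):=v(x)^Ta'\ge\kappa\alpha/2$. We have $e'=p-n$, where $p=e-W^Tb$ and $n=\hat{\mathbb E}[r\phi x]$. With $\rho^2=\hat{\mathbb E}[r^2\phi^2]$,
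$$\|n\|^2\ge q^2\rho^2/2,\qquad\|p\|^2\ge\|e\|^2-2\|e\|(\beta\hat\beta\hat R)^{1/2},$$
$$2|p^Tn|\le2\rho\big(\sqrt\chi\|e\|+\hat\beta\hat R^{1/2}\big)\le q^2\rho^2/4+8q^{-2}\big(\chi\|e\|^2+\hat\beta^2\hat R\big).$$
Here $q^2\rho^2/4\ge3s\hat R$ and $8\hat\beta^2/q^2\le s$. Therefore
$$\|e'\|^2\ge\big(1-8\chi/q^2-\beta\hat\beta/s\big)\|e\|^2+s\hat R\ge(1-Cw_t)\|e\|^2+s\hat R .$$
The $w_t$ sum to at most $\delta$, so $\|e_t\|^2\ge Q_t/2$ for all $t\le\tau\wedge\bar\tau$.

**Step 3: counting steps.** Call $t$ *active* if $t<\tau$ and $t\le\bar\tau$. This is known before batch $t$ is drawn. The sequence $Q_t$ is nondecreasing. By Lemma A.1, at each active time it grows by a factor of at least $1+s/320$ with conditional probability at least $1/5$.

Divide $[Q_0,s\delta\alpha_0]$ into at most $C\ell/c^2$ geometric intervals of this ratio. Each interval contains $Q_t$ for at most five active times in expectation. Hence
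$$\mathbb E\#\{t\text{ active}\}\le C\ell/c^2,\qquad\mathbb E\sum_{t\text{ active}}(S_t/\alpha_0)^2\le C\delta^2/c^2 .$$
The conditional mean of $w_t$ is at most $q^{-2}+4\beta_t^2/c^2+Y^2/\alpha_0$. By (5) and the assumptions, $\mathbb E\sum_{t\text{ active}}w_t\le C\delta^2$.

Since $q\ge1/(\delta M)$, the eigenvalue condition fails with probability at most $2e^{-d/C}$ per step. Also $\ell/c^2\le\delta^2d$. Together these give $\mathbb P(\bar\tau<\tau)\le C\delta$.

A binomial tail bound gives the stated bound on $\tau$. The remaining claims follow from (5), Step 2 and $\|W_\tau\|\ge(\|e_\tau\|-2Y)/\sqrt{\alpha_\tau}$. ∎

## C Proof of Theorem 3.1(b)

We first need three lemmas.

**Lemma C.1.** Let $\kappa>0$, $d\ge4m$ and $e\ne0$. One step of SGD satisfies
$$\log\|e'\|-\log\|e\|\ge\mathbf 1_{\mathcal A}\log^+\Phi-Z,$$
where $\mathbb P(\mathcal A)\ge1/4$, $Z\ge0$ and $\mathbb EZ^2\le C(m,B,\kappa)$.

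*Proof.* Let $F$ be the span of the rows of $W$ and $W^*$. Write $x_i=\rho_iz_i+\xi_i$, where $z_i$ is uniform on the unit sphere of $F$ and $\xi_i\perp F$. Given all $z_i$ and $\xi_i$, the activation patterns are fixed, and $e'$ is a polynomial of degree at most four in each $\rho_i$. Setting $\rho_i=0$ deletes sample $i$.

Apply Lemma A.2 successively to $\rho_B,\dots,\rho_1$. Up to a loss $Z$ of the stated size, $\log\|e'\|$ is at least the logarithm of the largest coefficient norm of the one-sample polynomial. Dropping the index $1$, its first three coefficients are
$$e,\qquad-\frac{r(z)}B(v^Ta)\,\xi,\qquad-\frac{r(z)}B\big[W^T\sigma(Wz)+(v^Ta)z\big].$$
The second has norm at least $\kappa|r(z)|\alpha\|\xi\|/B$. Pairing the third with $z$ shows that its norm is at least $\kappa|r(z)|\|Wz\|^2/B$.

For large $C=C(m)$, the event
$$|e^Tz|\ge\|e\|/C,\qquad\|Wz\|^2\ge\beta/C,\qquad\|\xi\|^2\ge d/C$$
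has probability at least $1/2$ and is invariant under $z\mapsto-z$. Let $\mathcal A$ be its intersection with $\{|r(z)|\ge|e^Tz|/2\}$. By (1), $\mathbb P(\mathcal A)\ge1/4$. On $\mathcal A$, some coefficient has norm at least $\Phi\|e\|/C(m,B,\kappa)$. ∎

For a positive semidefinite $\Gamma\in\mathbb R^{m\times m}$ and a standard Gaussian $z=(z_1,\dots,z_B)\in\mathbb R^{mB}$, let $h_i=\Gamma^{1/2}z_i$ and $\hat K(\Gamma,z)=\hat{\mathbb E}[\sigma(h)\sigma(h)^T]$.

**Lemma C.2.** Let $\kappa>0$, $\epsilon>0$, $\bar\kappa^2\|\Gamma\|\ge2+\epsilon$ and $B\ge B_0(m,\epsilon)$. Let $\mathcal E=\operatorname{span}\sigma(\operatorname{range}\Gamma)$, and let $A_1,A_2,\dots$ be independent copies of $A=I-\hat K(\Gamma,z)$. There is an $n$ such that $\mathbb E\log\|A_n\cdots A_1w\|\ge1$ for every unit vector $w\in\mathcal E$.

*Proof.* We use the following theorem ([14]; [15, Theorem 4.28]). Suppose i.i.d. invertible matrices satisfy $\mathbb E\log^+\|A^{\pm1}\|<\infty$ and have no common invariant subspace other than zero and the whole space. Then $n^{-1}\mathbb E\log\|A_n\cdots A_1w\|$ converges to the top Lyapunov exponent, uniformly over unit vectors $w$. We apply it on $\mathcal E$.

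*Integrability.* Given the direction of $z$, $\det A$ is a polynomial in $\|z\|$ with constant term $1$. Lemma A.2 and $\|A^{-1}\|\le\|A\|^{\dim\mathcal E-1}/|\det A|$ give integrability.

*Irreducibility.* By continuity, an invariant subspace is invariant under $\hat K(\Gamma,z)$ for every $z$. Taking $z_2=\dots=z_B=0$ shows that each $\sigma(h)$, for $0\ne h\in\operatorname{range}\Gamma$, lies in the subspace or in its orthogonal complement. These two classes of $h$ are disjoint and relatively closed. Both are symmetric, because $\sigma(h)^T\sigma(-h)=-\kappa\|h\|^2\ne0$. Projective space is connected, so one class is empty.

*Positivity.* Let $K=\mathbb E\hat K$ and $\lambda=\|K\|$. Since $K\succeq\bar\kappa^2\Gamma$, we have $\lambda\ge2+\epsilon$ and $\operatorname{Tr}\Gamma\le4m\lambda$. The interval $[(\lambda-1)/\sqrt{1+\epsilon},\lambda-1]$ contains a subinterval $(s_-,s_+)$ of length at least $\lambda/C(m,\epsilon)$ that is free of singular values of $I-K$. Let $P_+$ and $P_-$ be the spectral projections for the singular values above and below it.

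Call $A$ *good* if $\|\hat K-K\|\le(s_+-s_-)/3$. If $A$ is good and $\|P_+w\|\ge\|P_-w\|$, then
$$\|P_+Aw\|\ge\tfrac12(s_++s_-)\|P_+w\|\ge\|P_-Aw\| .$$
So a product of $j$ good matrices has norm at least $(1+\epsilon)^{j/2}$. Since $\mathbb E\|\hat K-K\|_F^2\le3(\operatorname{Tr}\Gamma)^2/B$, a matrix is bad with probability $\pi\le C(m,\epsilon)/B$.

Now replace the bad factors of $A_n\cdots A_1$ by the identity, one position at a time. For fixed $U,V$ and a fixed direction of $z$, the matrix $UAV$ is a polynomial in $\|z\|$ with constant term $UV$. By Lemma A.2 and Cauchy–Schwarz, each replacement raises the expected log-norm by at most $C\sqrt\pi\log(mB+1)$. The top exponent is therefore at least
$$\tfrac12(1-\pi)\log(1+\epsilon)-C\sqrt\pi\log(mB+1),$$
which is positive for large $B$. ∎

**Lemma C.3.** Consider the map $a'=(I-\Gamma)a$, $\Gamma'=\Gamma+(a^T\Gamma a)aa^T$, with $\Gamma_0\succeq0$. Let $0<\epsilon\le1$, $\|a_0\|^2\ge2+\epsilon$, $a_0^T\Gamma_0a_0>0$ and $\|a_0\|^2\operatorname{Tr}\Gamma_0\le e^{-6}\epsilon^2/4$. Then $\|\Gamma_t\|>2$ for some $t$.

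*Proof.* Suppose $\|\Gamma_t\|\le2$ for all $t$. Put $c=\|a\|^2$, $V=\operatorname{Tr}\Gamma$, $R=a^T\Gamma a$ and $D=cV-R\ge0$. From $V'=V+cR$ and $\|\Gamma a\|^2\ge R^2/c$,
$$\Delta(c+V)\ge R\,(c+V-2-D/c).\tag{6}$$
In an eigenbasis of $\Gamma$,
$$D'=\sum_i(1-\lambda_i)^2a_i^2(V-\lambda_i)+R\big(c\|\Gamma a\|^2-R^2\big)\le(1+R^2)D\le e^{2\Delta V}D,\tag{7}$$
where we used $\|\Gamma a\|^2\le VR$ and $R\le2c$.

We claim that $c+V\ge2+\epsilon$ and $D/c\le\epsilon/2$ at all times. Both hold initially, and (6) propagates the first. Moreover, $2\ge a^T\Gamma'a/c=V'-D/c$. So $V'\le2+\epsilon/2$, and hence $c'\ge\epsilon/2$. By (7), $D'\le e^6D_0\le\epsilon^2/4$, which propagates the second.

Thus $V$ is bounded and $c\ge\epsilon/2$, so $R_t\to0$. Since $V=R/c+D/c$ is nondecreasing, $V_t\le\epsilon/2$ for all $t$, and so $c_t\ge2$. But then
$$R'\ge R\,(a^Ta')^2=Rc^2(1-R/c)^2\ge R,$$
which contradicts $R_0>0$ and $R_t\to0$. ∎

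We now prove the theorem.

**Step 1: the escape.** Fix a small $\delta>0$. By (4) and $\ell=O(\log d)$, Theorem 3.3 applies for large $d$. Put $\bar a=\sqrt q\,a$ and $\Gamma=WW^T$. With probability at least $1-C\delta$, at a time $\tau=O(\log d)$ the pair $(\bar a,\Gamma)$ lies in the compact set
$$\mathcal K=\{c_-\le\|\bar a\|^2\le c_+,\ \ \operatorname{Tr}\Gamma\le C\sqrt\delta,\ \ \bar a^T\Gamma\bar a\ge\delta/C\}.$$
Here $c_-=(\gamma+\gamma_\kappa)/2$ and $c_+=8\gamma$, and $C$ depends only on $\kappa$ and $\gamma$. By the strong Markov property, it suffices to treat an arbitrary sequence of starting states in $\mathcal K$ and then let $\delta\to0$. We restart time at $\tau$.

**Step 2: the limit $d\to\infty$.** Fix $B$. By polar decomposition, $W_tx_{t,i}=\Gamma_t^{1/2}z_{t,i}$, where $z_t$ is standard Gaussian and independent of the past. The variables $\bar a_t$, $\Gamma_t$, $z_t$ and the slopes $\varsigma_{t,i}=\sigma'(W_tx_{t,i})$ are tight for each $t$, by Lemma 2.2. Pass to a subsequence along which the whole process converges in law.

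In probability, $XX^T/d\to I$, $\sqrt q\,y\to0$ and $NW^T\to0$. Writing $a$ for the limit of $\bar a$, we obtain
$$a'=(I-\hat K(\Gamma,z))a,\qquad\Gamma'=\Gamma+\hat{\mathbb E}[f^2vv^T],\tag{8}$$
where $f=a^T\sigma(h)$, $v=a\circ\varsigma$ and $\varsigma\in[\kappa,1]^m$. Each $z_t$ is still independent of the past.

In Steps 3 and 4 we work with (8). Write $c_t=\|a_t\|^2$, $V_t=\operatorname{Tr}\Gamma_t$, $\hat R=\hat{\mathbb E}f^2$ and $\hat V=\hat{\mathbb E}\|h\|^2$. Then $\Gamma_t$ is nondecreasing, and
$$\kappa^2c\hat R\le\Delta V\le c\hat R,\qquad\Delta c=-2\hat R+\|\Delta a\|^2,\qquad\|\Delta a\|^2\le\hat V\hat R,\qquad\hat R\le c\hat V.\tag{9}$$

**Step 3: the output layer becomes unstable.** We claim that there are $n$ and $\epsilon>0$, independent of $B$, such that $\bar\kappa^2\|\Gamma_n\|\ge2+\epsilon$ with probability tending to $1$ as $B\to\infty$, uniformly over $\mathcal K$.

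For $\kappa=1$, we have $\hat K\to\Gamma$ in probability, uniformly on bounded sets. So (8) converges to the map of Lemma C.3. For small $\delta$, that lemma and compactness prove the claim.

For $\kappa<1$, we have $c_0\ge200\kappa^{-3}$ and $V_0\le1$. By the argument of Lemma A.1 and the law of large numbers, with probability tending to $1$,
$$\hat R_t\ge a_t^T\Gamma_ta_t/160,\qquad\hat V_t\le2V_t\qquad\text{for all }t\le n .$$
Suppose that these hold and $\|\Gamma_n\|<12$. We show by induction that $c_t\in[c_0/2,2c_0]$, that $V_t\le97\kappa^{-2}$, and that $\hat R$ at least doubles at each step.

For $t<n$, the inequality $12c_t\ge a_t^T\Gamma_{t+1}a_t\ge\kappa^2c_t^2\hat R_t$ gives
$$\hat R_t\le\frac{24}{\kappa^2c_0},\qquad\sum_{j\le t}\hat R_j\le\frac{48}{\kappa^2c_0}.$$
By (9), this propagates the bounds on $c$ and $V$. It also gives $\|\Delta a_t\|^2\le\kappa^2c_t/4$, and so $v^Ta_{t+1}\ge\kappa c_t/2$. Hence $a_{t+1}^T\Gamma_{t+1}a_{t+1}\ge\kappa^2c_0^2\hat R_t/16$, and $\hat R_{t+1}\ge2\hat R_t$.

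Since $\hat R_0\ge\delta/C$, the doubling contradicts the upper bound on $\hat R_t$ for large $n$. So $\bar\kappa^2\|\Gamma_n\|\ge3$.

**Step 4: there is no rescue.** We claim that, for $B\ge B_0(m,\epsilon)$, almost surely on the event of Step 3 we have $V_t\to\infty$.

Suppose $V_t$ is bounded. By (9), $\hat R_t^2\le\kappa^{-2}V_\infty\hat V_t$, and $\hat V_t\le V_\infty\|z_t\|^2=O(t)$ almost surely. So $\|a_t\|$ grows at most polynomially. We show that it must grow exponentially.

The matrices $\Gamma_t$ converge, and their ranges are eventually constant. Fix $t_0$ and condition on the past at $t_0$. Let $F=\operatorname{range}\Gamma_{t_0}$, and let $P$ project onto $\mathcal E=\operatorname{span}\sigma(F)$. By Lemma C.1, the downward increments of $\log\|e_t\|$ are tight uniformly in $d$. Hence $a_{t_0}^T\Gamma_{t_0}a_{t_0}>0$ almost surely, and so $Pa_{t_0}\ne0$ by (1). Define
$$w_{t_0}=Pa_{t_0},\qquad w_{t+1}=(I-P\hat K(\Gamma_t,z_t)P)w_t .$$
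If the range stays equal to $F$, then $w_t=Pa_t$.

Fix $\bar\Gamma$ with range $F$ and $\bar\kappa^2\|\bar\Gamma\|\ge2+\epsilon$. Cut time into blocks of the length given by Lemma C.2 for $\bar\Gamma$. Let $U_j$ be the increment of $\log\|w_t\|$ over block $j$. Let $\bar U_j$ be the increment obtained when $\Gamma_t$ is replaced by $\bar\Gamma$ within that block. The conditional mean of $\bar U_j$ is at least $1$. By Lemma A.2, $\bar U_j$ and the negative part $U_j^-$ have bounded conditional second moments.

Let $\mathcal G_j$ be the event that $\bar U_j\ge-\Lambda$ and $\|z_t\|\le\Lambda$ throughout the block. For large $\Lambda$, the variable
$$\tilde U_j=(\bar U_j-\tfrac14)\mathbf 1_{\mathcal G_j}-U_j^-\mathbf 1_{\mathcal G_j^c}$$
has conditional mean at least $1/2$ and bounded conditional variance. By uniform continuity, $\bar\Gamma$ has a neighborhood $O$ such that $U_j\ge\tilde U_j$ whenever $\Gamma_t\in O$ throughout the block.

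The martingale strong law now shows that $\|w_t\|$ grows exponentially along the blocks, almost surely on $\{\Gamma_\infty\in O\}$. Countably many such neighborhoods cover all admissible $\bar\Gamma$. A union over them and over $t_0$ proves the claim.

**Step 5: return to finite $d$.** In Lemma C.1, choose $\Phi_*=\Phi_*(m,B,\kappa)$ so that $U_t=\mathbf 1_{\mathcal A_t}\log\Phi_*-Z_t$ has conditional mean at least $1$. Its conditional variance is bounded uniformly in $d$. Let $\pi_*$ be the probability that the limit process satisfies $c_t+V_t>\Phi_*$ for all large $t$. By Steps 3 and 4, $\pi_*\to1$ as $B\to\infty$.

Fix $\zeta>0$. By convergence in law, there is a $t_1$ such that for every $n$,
$$\liminf_d\mathbb P(\Phi_t>\Phi_*\text{ for }t_1\le t\le t_1+n)\ge\pi_*-\zeta .$$
By Lemma C.1 and Doob's inequality on dyadic intervals, there is a $\Lambda$, independent of $d$, such that with probability at least $1-\zeta$,
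$$\log(\sqrt q\|e_{t_1}\|)\ge-\Lambda,\qquad\sum_{j=t_1}^{t-1}U_j\ge\frac{t-t_1}2-\Lambda\quad\text{for all }t\ge t_1 .$$
On both events, $\log(\sqrt q\|e_t\|)\ge(t-t_1)/2-2\Lambda$ for as long as $\Phi$ has stayed above $\Phi_*$. But
$$\Phi\ge2\sqrt q\|u\|\ge2\sqrt q\|e\|-o(1).$$
If $n$ is large enough, induction therefore keeps $\Phi$ above $\Phi_*$ forever. In the original time, Lemma A.1 gives $L(\theta_t)\ge\exp(t-O(\log d))$ for all $t\ge\tau+t_1$. Letting $\zeta\to0$, $B\to\infty$ and $\delta\to0$ completes the proof. ∎

**Fixed batch size.** By (9), $c_t^2+4\kappa^{-2}V_t$ is nondecreasing. If $c_0^2>\Phi_*^2+4\kappa^{-2}\Phi_*$, then $c_t+V_t>\Phi_*$ at all times, so $\pi_*=1$. Steps 1, 2 and 5 then give divergence with probability tending to $1$ as $d\to\infty$, for every fixed $B\ge1$ and all $\gamma\ge\gamma(m,B,\kappa)$.

## D Proof of Theorem 3.4

Let $R=\|e\|^2$ and $g=\hat{\mathbb E}[xx^T]e$. Then
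$$a'=a-Wg,\qquad W'=W-ag^T,\qquad e'=e-\Theta g+(u^Tg)g,\qquad\Theta=\alpha I+W^TW.$$
As in [1, Proposition 2.3], $\mathbb E[gg^T]=(1+1/B)ee^T+RI/B$. Hence $\mathbb E\|Wg\|^2\ge\beta R/B$ and $\mathbb E\|g\|^2\le2q^2R$.

We stop the process when $\Phi$ exceeds $2-\epsilon/2$. Call a batch *good* if
$$\|XX^T/d-I\|\le\epsilon/100,\qquad\hat\beta\le(1+\epsilon/100)\beta,\qquad R/2\le\hat R\le2R,\qquad\hat Y\le2Y^2 .$$
A batch is bad with probability at most $d^{-100}$. On a good batch, $\|g\|^2$ lies within a factor $1\pm\epsilon/100$ of $q^2\hat R$. Below, $\Pi$ denotes a random variable whose moments are bounded by constants.

**Step 1: removing the effect of the labels.** Let $M=aa^T-WW^T$ and $\lambda=\max\{0,\lambda_1(M)\}$. Direct expansion gives
$$M'=M+Wgg^TW^T-\|g\|^2aa^T\preceq(1-\|g\|^2)M .\tag{10}$$
Testing $M$ on $a$ gives $\alpha-\min\{\beta,\|u\|\}\le\lambda\le\alpha$. Put
$$\omega=d^{-3},\qquad\tilde\alpha=\max\{\lambda,\alpha-\omega\},\qquad\nu=2-\beta-\epsilon/8\ge q\alpha+3\epsilon/8 .$$
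We claim that
$$\Delta\tilde\alpha\le-\min\{\tilde\alpha\|g\|^2,\nu\hat R\}\ \text{ on good batches},\qquad\Delta\tilde\alpha\le\omega^{-2}\beta R\,\Pi\ \text{ always}.\tag{11}$$

Consider a good batch. If $\|u\|\ge\omega/2$, then $\hat Y\le(\epsilon/100)^2\hat R$, and Lemma 2.2 gives $\Delta\alpha\le-(\nu+\epsilon/16)\hat R$. If $\|u\|<\omega/2$, then $\hat R$ and $|\Delta\alpha|$ are at most $C\omega^2$, and $\alpha\le\lambda+\omega/2$. In both cases, $\alpha'-\omega\le\tilde\alpha-\nu\hat R$.

It remains to bound $\lambda'$. If $\|g\|\le1$, then (10) gives $\lambda'\le(1-\|g\|^2)\tilde\alpha$. If $\|g\|>1$, we are in the first case and $\epsilon\hat R/16\ge\omega$. Then $\lambda'\le\alpha'\le\tilde\alpha-\nu\hat R$.

For an arbitrary batch, $\lambda'\le\lambda+\|Wg\|^2$ and $\|Wg\|^2\le\hat\beta\hat R$. If $\|u\|\ge\omega/2$, then $\Delta\alpha\le\hat Y+\|Wg\|^2$ and $Y^2\le R\le4\beta R/\omega^2$. Otherwise,
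$$\alpha'-\omega-\lambda\le-\omega/2+2\sqrt\alpha\|Wg\|+\|Wg\|^2\le(1+2\alpha/\omega)\|Wg\|^2 .$$
This proves (11).

**Step 2: a supermartingale.** Let $\Psi=\beta-\alpha+(q+1)\tilde\alpha$. Then $\max\{0,\Phi-2q\omega\}\le\Psi\le\Phi$, and
$$\Delta\Psi=\alpha\|g\|^2-\|Wg\|^2+(q+1)\Delta\tilde\alpha .$$

*Case 1: $\alpha\ge2\omega$.* Here $\tilde\alpha\ge\alpha/2$ and $\Psi\ge\Phi/3$. On good batches, (11) gives $\Delta\Psi\le-\|Wg\|^2-\epsilon q^2\alpha\hat R/8$, and so $\Delta(\Psi^2)\le\Psi\Delta\Psi\le0$. On bad batches, $\Delta\Psi\le d^7\Phi R\,\Pi$. Therefore
$$\mathbb E[\Delta(\Psi^2)]_+\le d^{-30}\Phi^2R,\qquad\mathbb E\Delta(\Psi^2)\le-\Phi^2R/(4B).$$

*Case 2: $\alpha<2\omega$.* Here $R\le9\omega$. Let $U=\alpha\|g\|^2-\|Wg\|^2+(q+1)(\Delta\tilde\alpha)_+$, so that $\Delta(\Psi^2)\le Z:=2\Psi U+U^2$. By (11),
$$\mathbb EU\le\big(2q^2\alpha-\beta/(2B)\big)R,\qquad\|U\|_{L^4}\le C(q^2\alpha+\beta)R .$$
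Using $\beta-\alpha\le\Psi\le\beta+q\alpha$, we obtain
$$\mathbb EZ\le\Big(Cq^4B\alpha^2-\frac{\beta^2}{3B}\Big)R\le\Big(\frac{C\alpha}{dB}-\frac{\Phi^2}{6B}\Big)R,\qquad\mathbb EZ^2\le Cq^2\omega\Phi^2R .$$

For the loss, the formula for $e'$ gives
$$\mathbb E\Delta R=-2\alpha R-2\|We\|^2+2(1+2/B)R\,a^TWe+\mathbb E\|\Delta e\|^2 .$$
The two middle terms sum to at most $C\alpha R^2\le\alpha R$, because $R\le C/q$. The last term is at most $C_1\Phi^2R$ for an absolute constant $C_1$.

It follows that $\Psi^2+R/(12C_1B)$ is a nonnegative supermartingale with drift at most $-(\alpha+\Phi^2)R/(CB)$. Summing up to the exit time,
$$\mathbb E\sum_t(\alpha_t+\Phi_t^2)R_t\le CB .\tag{12}$$

**Step 3: no exit.** An exit requires $\Psi^2$ to rise by at least $\epsilon/2$. By (12), the upward increments in Case 1 have total mean at most $Cd^{-29}$. In Case 2, the positive parts of the conditional means of $Z$ have total mean at most $C/d$. The conditional variances have total mean at most $Cq^2\omega B=C/d^2$. Markov's and Doob's inequalities bound the exit probability by $C/(\epsilon d)$. From now on we work on the event of no exit.

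**Step 4: the loss tends to zero.** Call $t$ *low* if $R_t\le Y^2/4$. At low times $\alpha_t\ge Y^2/8$, so by (12) the sum of $R_t$ over low times is finite. Also $\mathbb ER'\le CR$. By the conditional Borel–C antelli lemma, either all large times are low or none is. In the first case, $\sum_tR_t<\infty$. In the second, (12) gives $\sum_t\alpha_t<\infty$ and $\beta_t\to0$. We exclude the second case.

Given $\chi=\hat R/R$, we have $g=\chi e+\sqrt{\chi R/B}\,\xi$, where $\xi$ is standard Gaussian on $e^\perp$. Let $P$ project onto $(u^*)^\perp$. Since $Pe=PW^Ta$,
$$W'P=(I-\chi aa^T)WP-\sqrt{\chi R/B}\;a(P\xi)^T .$$
The covariance $\Sigma$ of the last term satisfies $\operatorname{Tr}\Sigma\ge(d-2)\|\Sigma\|\ge3\|\Sigma\|$. Hence $\varphi(A)=(\zeta+\|A\|_F^2)^{-1/2}$ satisfies $\operatorname{Tr}(\Sigma\nabla^2\varphi)\le0$ for every $\zeta>0$. Adding this Gaussian term therefore cannot increase the mean of $\varphi$. Letting $\zeta\to0$, we find that
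$$\|W_tP\|_F^{-1}\prod_{j=t_0}^{t-1}(1-\chi_j\alpha_j)_+$$
is a nonnegative supermartingale, conditionally on the past at any time $t_0$ with $W_{t_0}P\ne0$.

This applies almost surely to every $t_0\ge2$. Indeed, $R_t>0$ by Lemma A.2, the vector $g$ has a density, and $\theta_0\ne0$. If $\sum_t\alpha_t<\infty$, then $\sum_t\chi_t\alpha_t<\infty$ almost surely, and the product has a positive limit for large $t_0$. Then $\|W_tP\|_F$ stays bounded away from zero, contradicting $\beta_t\to0$.

**Step 5: the limit is flat.** Now $\sum_t\|g_t\|^2<\infty$ almost surely. By (10), $\lambda_t$ converges to some $\lambda_\infty$, and $\limsup_t\alpha_t\le\lambda_\infty+Y$.

Suppose $q^2\lambda_\infty>2+\epsilon/2$. For large $t$, the eigenvalues of $\Theta$ then lie in $[2/q^2,2]$. Let $J=e^T\Theta^{-1}e$. On a good batch,
$$(e-\Theta g)^T\Theta^{-1}(e-\Theta g)\ge J-2\hat R+\alpha\|g\|^2\ge J+\epsilon R/8\ge\Big(1+\frac{\epsilon}{4q^2}\Big)J .$$
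As $R\to0$, we have $\Delta\Theta\to0$ and $\|(u^Tg)g\|=o(\|e\|)$ on good batches. So eventually each good batch increases $\log J$ by at least $\epsilon/(8d)$.

On a bad batch, apply Lemma A.2 to $e'$ as a polynomial in $\|X\|_F$. It bounds the decrease of $\log J$ by a variable whose conditional $L^2$ norm is at most $C\log d$. Bad batches thus cost at most $Cd^{-50}\log d$ in conditional mean. The martingale strong law gives $J_t\to\infty$, contradicting $R_t\to0$.

Hence $q^2\lambda_\infty\le2+\epsilon/2$, and
$$\limsup_t\operatorname{Tr}G(\theta_t)\le d(\lambda_\infty+Y)+2\le(2+\epsilon)B .\qquad∎$$
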